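# Proper Scoring under Finite-Group Training: A Sharp Calibration Threshold and Almost-Sure Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO divides centered rewards by their group standard deviation plus a stabilizer $\tau$. When probability reports are scored against one shared random outcome, every strictly proper score is known to favor a wrong report at some frozen policy. This does not determine what training learns. We study the sampled iteration itself, for a tabular softmax policy with any group size $n$, constant learning rate, and initialization. For every strictly proper binary score $S$, we find an explicit constant $\kappa(S)$ such that training always converges to the truthful report if and only if $\tau\ge\kappa(S)\sqrt{n-1}/n$. The constant is $2/(3\sqrt3)$ for the Brier score and $2$ for the logarithmic score. Without a stabilizer, every score collapses almost surely to the most extreme available report on the side of the likelier outcome. These results follow from a reduction of finite-group training to pairwise contests. The reduction also shows that a shared random reward threshold restores the target without changing the normalization.

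## 1 Introduction

A forecasting model should say 70% about events that happen seven times in ten. Proper scores reward exactly this behavior (Gneiting & Raftery, 2007). GRPO does not train on the score directly: it samples a group of answers and standardizes their rewards (Shao et al., 2024). If the honest answer is available, will training end up giving it?

The closest prior work proves that every strictly proper binary score, at every stabilizer, has a policy whose frozen population statistics displace the optimal report (Anonymous, 2026, Theorem 3.3). It also derives the exact mean update of a finite group and solves the mean dynamics for two reports. Training, however, moves the policy, and the distortion moves with it. Earlier, Bereket & Leskovec (2025) observed collapse to the extreme reports in a 99-token model and hypothesized overconfidence for strictly proper scores in general. Neither work determines the limit of sampled training.

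Our key observation is that one kind of group decides the limit: $n-1$ copies of one report and a single rival. Suppose the truth is 70% and the rival says 90%. Under the Brier score, the rival gains 0.08 if the event occurs and loses 0.32 otherwise. After standardization in a group of 16, it comes out ahead on average when $\tau$ is below about 0.062. We prove that if these contests have an overall winner and no cycle, training converges to that winner, whatever the other groups favor.

Our contributions are:

1. **A sharp threshold for every proper score.** We replace the frozen-policy impossibility theorem by a necessary and sufficient condition for sampled training to learn the truth. No smoothness is assumed.
2. **Failure from every initialization.** At $\tau=0$, collapse holds for every score, vocabulary, group size, and truth other than $1/2$. For small positive $\tau$ and sufficiently fine vocabularies, the policy can fail to converge at all.
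3. **A pairwise reduction.** We prove almost-sure convergence for any finite outcome set, without requiring a scalar objective.
4. **A correction within the reward.** One shared random threshold preserves the target for every stabilizer.

## 2 Background and Motivation

**Frozen statistics describe one step.** With population standard deviations $\sigma_y$ held fixed, standardization reweights outcome $y$ by $1/(\sigma_y+\tau)$ (Bereket & Leskovec, 2025; Anonymous, 2026). Ye et al. (2026) also derive this for multiclass scores and note that it describes only the local update. Groups of two without a stabilizer reduce to pairwise preferences (Vojnovic & Yun, 2025). Such comparisons can favor a frequent winner with a lower mean reward (Yu, 2026).

**Policy-gradient convergence theory does not transfer.** Unbiased softmax policy gradient converges almost surely at any constant learning rate (Mei et al., 2024; Robertson et al., 2025). We borrow two devices from that literature: conservation of the logit sum and conditional Borel–Cantelli arguments. The standardized mean update, however, need not be a gradient, and it can have stable interior equilibria (Anonymous, 2026, Proposition 4.2 and Theorem C.4). A convergence proof must therefore use the sampling noise.

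**The remaining questions.** For which scores and stabilizers does training learn the truth? What happens otherwise? Section 3 gives our answers, and Section 4 gives the dynamical theorem behind them.

## 3 Which probability training learns

Let $S:(0,1)\times\{0,1\}\to\mathbb R$ be strictly proper: for each truth $p\in(0,1)$, the expected score $U_p(q)=pS(q,1)+(1-p)S(q,0)$ is uniquely maximized at $q=p$. The policy is $\pi=\operatorname{softmax}(\zeta)$ on a vocabulary $\mathcal Q=\{q_1<\dots<q_M\}$, with $M\ge2$.

Each iteration draws $n\ge2$ independent reports from $\pi$ and one independent outcome $Y\sim\mathrm{Bernoulli}(p)$. Let $u_j$ be the fraction of the group equal to $q_j$. Let $\bar s$ and $\sigma$ be the mean and divisor-$n$ standard deviation of the rewards. The on-policy GRPO step (Anonymous, 2026, Equation 60) is

$$\zeta_j\leftarrow\zeta_j+\eta\,u_j\,\frac{S(q_j,Y)-\bar s}{\sigma+\tau},\qquad \tau\ge0,\quad 0/0:=0. \tag{1}$$

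Training **learns** $q_j$ if $\pi_j\to1$. All our results hold for every $\eta>0$ and all finite initial logits. Throughout,

$$c=\frac{\sqrt{n-1}}{n}.$$

### 3.1 The calibration threshold

The function $D(q)=S(q,1)-S(q,0)$ is strictly increasing. If it is locally absolutely continuous on $(0,\frac12)\cup(\frac12,1)$, put $w=D'$ and

$$\kappa(S)=\operatorname*{ess\,sup}_{0<s<1}\;2\,|2s-1|\,s(1-s)\,w(s). \tag{2}$$

Otherwise put $\kappa(S)=\infty$. In either case $\kappa(S)>0$.

**Theorem 3.1 (Sharp calibration threshold).** Let $\tau^*=c\,\kappa(S)$.

(a) Suppose $\tau\ge\tau^*$. For every truth $p$ and every vocabulary containing $p$, training learns $p$ almost surely. If $p\notin\mathcal Q$, it almost surely learns the nearest report on one side of $p$, apart from at most $M-1$ exceptional truths.

(b) Suppose $\tau<\tau^*$. There are a report $v$ and a nonempty open interval of truths, not containing $v$, such that for each $p$ in the interval:

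- on the vocabulary $\{p,v\}$, training learns $v$ almost surely;
- on every vocabulary containing $p$ and $v$, it learns $p$ with probability zero.

Necessity comes from rivals close to the truth. For sufficiency, a differential inequality shows that the same local bound controls distant rivals and excludes cycles (Appendix B).

The Brier score $-(q-y)^2$ has $w=2$, and the logarithmic score has $w=1/\{s(1-s)\}$. Hence

$$\tau^*_{\rm Brier}=\frac{2}{3\sqrt3}\,\frac{\sqrt{n-1}}{n},\qquad \tau^*_{\log}=2\,\frac{\sqrt{n-1}}{n}.$$

At $n=16$ these are about $0.093$ and $0.484$. No stabilizer suffices for a score with $w=\{s(1-s)\}^{-3/2}$, or for one with a jump away from $1/2$.

For any $\tau>0$, a sufficiently small positive multiple of the Brier score satisfies (a). As a claim about the limit of training, "no proper score is calibrated" is therefore true exactly when $\tau=0$. For truths outside the vocabulary, the token reversal of Anonymous (2026, Corollary 3.4) survives training at every stabilizer.

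**Corollary 3.2 (Almost-sure token reversal).** For every $S$, $n$, $\tau$, and reports $1/2<x<z$, there is an open interval of truths at which $U_p(x)>U_p(z)$ but training on $\{x,z\}$ learns $z$ almost surely.

### 3.2 Majority collapse on every vocabulary

For $x<z$, define the positive gaps

$$d_1=S(z,1)-S(x,1),\qquad d_0=S(x,0)-S(z,0).$$

**Theorem 3.3 (Global collapse).** Let $p>1/2$. Suppose every adjacent pair in $\mathcal Q$ satisfies

$$\tau\left(\frac{1-p}{d_1}-\frac{p}{d_0}\right)<c\,(2p-1). \tag{3}$$

Then training learns $q_M$ almost surely. In particular, this holds at $\tau=0$ for every strictly proper score, vocabulary, and group size. The mirror statement holds for $p<1/2$.

If $\mathcal Q$ is equally spaced and both $S(\cdot,y)$ are concave, it suffices to check the top pair. If that pair satisfies the reverse strict inequality, $q_M$ is learned with probability zero.

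This proves the collapse observed by Bereket & Leskovec (2025), for iteration (1) and all strictly proper scores. For example, take their grid $\{0.01,\dots,0.99\}$, the logarithmic score, $n=4$, and $\tau=10^{-4}$. Every truth $p\ge0.51$ is then learned as $0.99$.

### 3.3 No limit on fine vocabularies

**Proposition 3.4 (Nonconvergence).** Let $S$ be continuously differentiable, and suppose

$$0<\tau<2c\,|2p-1|\,p(1-p)\,w(p).$$

Let $I\subset(0,1)$ be a compact interval with $p$ in its interior. For all sufficiently small $\delta>0$ and every vocabulary in $I$ that meets each subinterval of length $\delta$, the policy almost surely has no limit.

Here a report far from the truth loses to its more accurate neighbor, while a report near the truth loses to an overconfident rival (Appendix B.3).

## 4 From finite groups to pairwise contests

### 4.1 The reduction for any finite outcome set

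Let $Y$ take finitely many values with probabilities $p_y>0$, and run (1) with arbitrary rewards $s_{jy}$. Assume that

$$\text{for all }i\ne j\text{ there is an outcome }y(i,j)\text{ at which }s_{iy}>s_{jy}. \tag{4}$$

Strict propriety implies (4). Consider a group containing only $i$ and $j$, one of which appears exactly once. Whichever is the singleton, the expected change of $\zeta_i$ is $\eta T_{ij}$, where

$$T_{ij}=\sum_y p_y\,\frac{c^2(s_{iy}-s_{jy})}{c\,|s_{iy}-s_{jy}|+\tau}=-T_{ji}. \tag{5}$$

Say that $i$ **beats** $j$ if $T_{ij}>0$. For two reports, this is the boundary criterion of Anonymous (2026, Appendix C.3.2). It also resembles the single-mutant test of Schaffer (1988).

**Theorem 4.1 (Pairwise reduction).** Assume (4).

(a) A report that is beaten by another is learned with probability zero.

(b) A report that beats all others is learned with positive probability.

(c) If, in addition, the relation "beats" has no directed cycle, that report is learned almost surely. Ties among the other reports are allowed.

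The proof of (c) compares two estimates (Appendix C). If the winner is not learned, the logits stay of size $O(\log k)$ after $k$ mixed groups. Without cycles, however, they leave a box of radius $R$ within $e^{o(R)}$ mixed groups with high probability.

### 4.2 More than two outcomes

**Corollary 4.2 (Multiclass collapse and threshold).** Let the truth and reports lie in the open probability simplex.

(a) Let $S$ be strictly proper and $\tau=0$. If $p_{y^*}>1/2$ and the values $S(q_j,y^*)$ are distinct, training almost surely learns the report that maximizes $S(\cdot,y^*)$.

(b) Under the logarithmic score, every truth is learned with positive probability on every vocabulary containing it if and only if $\tau\ge2c$.

### 4.3 Preserving the target with a shared threshold

Return to binary outcomes, and let $[a,a+Z]$ contain every $S(q_j,y)$. For each group, draw one independent uniform $V\in[a,a+Z]$. Give report $q$ the reward $\mathbf 1\{S(q,Y)>V\}$ and standardize as before. This is the binarized scoring rule, designed to remove the effect of risk attitudes (Smith, 1961; Hossain & Okui, 2013). With a shared $V$, it also removes the distortion caused by standardization.

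**Proposition 4.3 (Target preservation).** Use these rewards, with any $n\ge2$ and $\tau\ge0$. For any fixed values of the other $n-1$ reports, a report's expected standardized advantage is maximized exactly on $\arg\max_{\mathcal Q}U_p$. If this maximizer is unique, training learns it almost surely.

## 5 Conclusion

One inequality, $\tau\ge\kappa(S)\sqrt{n-1}/n$, decides whether finite-group training always learns an available true probability. Without a stabilizer, every proper score collapses to an extreme report.

The results concern one prompt, tabular logits, and constant on-policy steps without a KL penalty. They are asymptotic and give no practical bound on training time. We leave open whether Theorem 4.1(c) needs the absence of cycles.

## References

Anonymous. Proper scoring under group reward normalization: Target distortion and exact finite-group updates. Submission to ICLR 2027, 2026.

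M. Bereket and J. Leskovec. Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800, 2025.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 102, 2007.

T. Hossain and R. Okui. The binarized scoring rule. *Review of Economic Studies*, 80, 2013.

J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024. arXiv:2502.07141.

S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

M. E. Schaffer. Evolutionarily stable strategies for a finite population and a variable contest size. *Journal of Theoretical Biology*, 132, 1988.

M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17, 1989.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

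C. A. B. Smith. Consistency in statistical inference and decision. *JRSS B*, 23, 1961.

M. Vojnovic and S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

L. Ye et al. AlphaBet: Reinforcement learning for LLM event forecasting agents. arXiv:2610.22684, 2026.

H. Yu. Ordinal credit assignment: Multi-step reinforcement learning from comparisons alone. arXiv:2605.06375, 2026.

**Guide to the appendix.** Appendix A collects shared tools. Appendix B derives Section 3 from Theorem 4.1, which Appendix C proves independently. Appendix D proves Corollary 4.2 and Proposition 4.3.

## A Shared mathematical tools

**Score gaps.** The following facts are standard (Schervish, 1989; Anonymous, 2026, Lemma A.1). For $x<z$, put $\Delta=d_0+d_1=D(z)-D(x)$. Strict propriety at $x$ and at $z$ gives $x\Delta<d_0<z\Delta$. Thus $\Delta,d_0,d_1>0$ and $\theta:=d_0/\Delta\in(x,z)$. If $D$ is absolutely continuous on $[x,z]$, summing these inequalities over fine partitions gives

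$$d_0=\int_x^z s\,w(s)\,ds,\qquad d_1=\int_x^z(1-s)\,w(s)\,ds. \tag{6}$$

**The binary contest.** Clearing denominators in (5) shows that $T_{zx}$ has the sign of

$$\begin{aligned}H_p(x,z)&=c(2p-1)d_0d_1+\tau\{pd_1-(1-p)d_0\}\\&=\Delta\{c(2p-1)\theta(1-\theta)\Delta+\tau(p-\theta)\}.\end{aligned} \tag{7}$$

This is affine and strictly increasing in $p$. The gaps are positive and additive over adjacent intervals, so

$$H_p(x,z')\ge H_p(x,z)+H_p(z,z')\qquad(p\ge\tfrac12,\ x<z<z'). \tag{8}$$

Replacing $S(q,y)$ by $S(1-q,1-y)$ preserves $\kappa$ and exchanges truths above and below $1/2$.

**Probability.** We use four standard facts (Williams, 1991).

- *Martingale strong law.* Almost surely, a square-integrable martingale converges if its accumulated conditional variance stays finite, and is little-o of that variance otherwise.
- *Conditional Borel–Cantelli.* Almost surely, adapted events occur finitely often if their conditional probabilities have a finite sum.
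- *Lévy's zero–one law.* For an event $E$ determined by the trajectory, $\Pr(E\mid\mathcal F_k)\to\mathbf 1_E$ almost surely.
- *Azuma's inequality.* A supermartingale with increments bounded by $\eta$ rises by at least $t$ over $N$ steps with probability at most $e^{-t^2/(2N\eta^2)}$.

## B Calibration and collapse for binary scores

### B.1 Proof of Theorem 3.1(a)

Assume $\tau\ge c\kappa(S)$, so $\tau>0$. By symmetry take $p\ge1/2$, and write $H=H_p$.

**Lemma B.1 (Order of the reports).**

1. If $x<z\le p$, then $H(x,z)>0$.
2. If $p\le x<z$, then $H(x,z)<0$.
3. If $x<p\le z<z'$ and $H(x,z)\le0$, then $H(x,z')<0$.
4. If $x'<x<p\le z$ and $H(x,z)>0$, then $H(x',z)>0$.

*Proof.* Item 1 follows from (7), since $\theta<p$. Item 4 follows from item 1 and (8). If $p=1/2$, then $H=\tau\Delta(p-\theta)$ and (8) is an equality, which gives items 2 and 3.

Now let $p>1/2$, put $\alpha=c(2p-1)$, and fix $x$. By (6), the gaps are locally absolutely continuous in $z\in[\max(x,p),1)$. Almost everywhere on that interval,

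$$\partial_zH(x,z)=w(z)\varphi(z),\qquad \varphi(z)=\alpha\{zd_1+(1-z)d_0\}-\tau(z-p).$$

By (2), we have $2\alpha z(1-z)w(z)\le\tau(2p-1)/(2z-1)<\tau$ for almost every $z>p$. Therefore

$$\varphi'(z)=\alpha(d_1-d_0)+2\alpha z(1-z)w(z)-\tau<\alpha(d_1-d_0)\quad\text{a.e.} \tag{9}$$

Since $w\ge0$ has positive integral over every subinterval, $H(x,\cdot)$ strictly decreases on any interval where $\varphi<0$.

For item 2, $\theta>1/2$ gives $d_1<d_0$. Thus $\varphi$ strictly decreases from $\varphi(x)=-\tau(x-p)\le0$, and $H(x,\cdot)$ strictly decreases from $H(x,x)=0$.

For item 3, we have $H(x,p)>0$, so $H(x,\cdot)$ has a first zero $z_0\in(p,z]$. At $z_0$, (7) forces $pd_1<(1-p)d_0$, and hence $d_1<d_0$. This inequality persists beyond $z_0$ by (6). By (9), $\varphi$ strictly decreases on $[z_0,1)$.

Also $\varphi(z_0)\le0$. Otherwise, by continuity of $\varphi$, the function $H(x,\cdot)$ would be nondecreasing just before $z_0$, and could not reach zero from above. Hence $H(x,\cdot)<0$ beyond $z_0$. ∎

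Take any nonempty set of reports from $\mathcal Q$. Let $x$ be its largest member below $p$, and $z$ its smallest member at or above $p$.

- If only one of $x,z$ exists, it beats all other members, by item 1 or 2.
- If $H(x,z)>0$, then $z$ beats all other members, by items 2 and 4.
- If $H(x,z)\le0$, then $x$ is unbeaten, by items 1 and 3. It beats all other members when $H(x,z)<0$.

Every subset therefore has an unbeaten member, so there is no cycle. Applying the same cases to $\mathcal Q$ itself gives a report adjacent to $p$ that beats all others, unless $H_p(x,z)=0$. This equality holds for at most one truth per adjacent pair. If $p\in\mathcal Q$, then $z=p$ is the winner by item 1. Theorem 4.1(c) completes the proof. ∎

### B.2 Proofs of Theorem 3.1(b) and Corollary 3.2

We first show that some truth is beaten by a report lying farther from $1/2$ on the same side. Suppose not. Then $H_x(x,z)\le0$ whenever $1/2<x<z$, so

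$$c(2x-1)\theta(1-\theta)\Delta\le\tau(\theta-x)\le\tau(z-x).$$

Thus $D$ is locally Lipschitz on $(1/2,1)$. At any point $x$ where $D$ is differentiable, $\Delta=w(x)(z-x)+o(z-x)$. By (6),

$$(\theta-x)\Delta=\int_x^z\{D(z)-D(s)\}\,ds=\tfrac12w(x)(z-x)^2+o((z-x)^2).$$

Substitution in (7) gives, as $z\downarrow x$,

$$H_x(x,z)=\tfrac12w(x)\{2c(2x-1)x(1-x)w(x)-\tau\}(z-x)^2+o((z-x)^2). \tag{10}$$

Hence $2c(2x-1)x(1-x)w(x)\le\tau$ almost everywhere on $(1/2,1)$. With the mirror argument, $c\kappa(S)\le\tau$. This contradicts $\tau<\tau^*$.

By symmetry, we may therefore take $1/2<p_0<v$ with $H_{p_0}(p_0,v)>0$. For $p<p_0$, (7) gives $H_{p_0}(p,p_0)>0$, so (8) gives $H_{p_0}(p,v)>H_{p_0}(p_0,v)$. The gaps of $(p,v)$ stay bounded as $p\uparrow p_0$. Consequently

$$H_p(p,v)=H_{p_0}(p,v)-O(p_0-p)>0$$

on an interval immediately below $p_0$. There $v$ beats $p$, and parts (c) and (a) of Theorem 4.1 give the two claims. ∎

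For Corollary 3.2, $\theta>1/2$ gives $H_\theta(x,z)>0$. For $p$ slightly below $\theta$, we thus have $H_p(x,z)>0$, while $U_p(z)-U_p(x)=\Delta(p-\theta)<0$. Apply Theorem 4.1(c). ∎

### B.3 Collapse and nonconvergence

*Proof of Theorem 3.3.* Condition (3) says that $H_p>0$ on adjacent pairs. By (8), every report then beats every lower report, and Theorem 4.1(c) applies.

With equal spacing and concavity, $d_1$ is nonincreasing and $d_0$ is nondecreasing along adjacent pairs. The left side of (3) is therefore largest at the top pair. If the inequality is strictly reversed there, $q_{M-1}$ beats $q_M$, and Theorem 4.1(a) applies. ∎

*Proof of Proposition 3.4.* Take $p>1/2$. Expansion (10) holds at $p$, so $H_p(p,v)>0$ for some $v>p$ in the interior of $I$. By continuity, there is $r>0$ such that every report within $r$ of $v$ beats every report within $r$ of $p$. For small $\delta$, the vocabulary contains such a rival.

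Each report farther than $r$ from $p$ has an adjacent report in the direction of $p$, at distance at most $2\delta$. For small $\delta$, this pair has $|\theta-p|\ge r/2$, and $\Delta\to0$ uniformly as $\delta\to0$. By (7), $H_p$ then has the sign of $p-\theta$, so the report nearer $p$ wins. Every report is thus beaten, and Theorem 4.1(a) excludes deterministic limits.

Suppose instead that the policy converges to a limit with positive mass on distinct reports $i,j$. The group with $n-1$ copies of $i$, one copy of $j$, and outcome $y(i,j)$ then has conditional probability bounded below. It therefore occurs infinitely often almost surely. Each occurrence raises $\log(\pi_i/\pi_j)$ by a fixed positive amount, contradicting convergence. ∎

## C Finite-group dynamics: proof of Theorem 4.1

Constants in this appendix may depend on the rewards, outcome law, $M$, $n$, $\tau$, and $\eta$.

### C.1 The chain of mixed groups

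Update (1) preserves $\sum_j\zeta_j$, which we normalize to zero. Only sampled logits move. Each moves by at most $\eta$, since $u_j(s_{jY}-\bar s)^2\le\sigma^2$.

Call a group **mixed** if it contains two different reports. Other groups change nothing, and every state has a positive probability of producing a mixed group. It therefore suffices to study the Markov chain $\zeta(k)$ of logits after $k$ mixed groups. From now on, a step means one mixed group.

The **leader** $i$ has the largest logit. The **runner-up** has the largest remaining logit, denoted $\mu$. Ties are broken by index. The **lead** is $\zeta_i-\mu$. Put $\epsilon=1-\pi_i$ and $\rho_j=\pi_j/\epsilon$ for $j\ne i$. Then

$$\sum_{j\ne i}\rho_j=1,\qquad \rho_j\le e^{\zeta_j-\mu},\qquad \epsilon\le Me^{-(\zeta_i-\mu)}.$$

A **duel** consists of $n-1$ copies of the leader and one other report, the **challenger**.

An unconditioned group is mixed with probability between $\epsilon$ and $n\epsilon$. The lower bound holds because its first two members differ with probability $1-\sum_j\pi_j^2\ge\epsilon$. For one step of the chain and $j\ne i$, it follows that

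$$\begin{aligned}
\Pr(j\text{ appears})&\le n\rho_j,\\
\Pr(\text{duel with challenger }j)&=\rho_j\Pr(\text{duel})\ge M^{1-n}\rho_j,\\
\Pr(j\text{ appears, not a duel})&\le n^2\epsilon\rho_j=n^2\pi_j.
\end{aligned}\tag{11}$$

For the second line, the unconditioned probability is $n\pi_j\pi_i^{n-1}$, and $\pi_i\ge1/M$. For the third, one position must contain $j$ and another must contain a non-leader. In particular, a step fails to be a duel with probability at most $n^2\epsilon$.

Let $\gamma>0$ be the least gain of a report $j$ in a duel against $l$ at outcome $y(j,l)$, over all ordered pairs.

**Lemma C.1 (Steering).** There is a constant $C$ with the following property. Fix a state, a report $b$, and $K\ge1$, and put $G=\max_j\zeta_j-\zeta_b$. With probability at least $e^{-C(G+K)}$, within $C(G+K)$ steps $b$ leads by at least $K$.

*Proof.* By (4) and (11), a duel against the runner-up in which a prescribed side gains at least $\gamma$ has probability at least $M^{-n}\min_yp_y$. We prescribe $O(G+K)$ such steps.

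While $b$ is neither leader nor runner-up, let the leader win. The leader's identity and $\zeta_b$ stay fixed. Each loser has logit at least $\zeta_b$ before its loss, so each report loses at most $G/\gamma+1$ times. After $O(G+1)$ steps, $b$ is among the top two and trails by $O(G+1)$.

From then on, let $b$ win. It stays among the top two, and $\zeta_b-\max_{j\ne b}\zeta_j$ rises by at least $\gamma$ per step. ∎

### C.2 A beaten report is not learned

Let $j$ beat $i$. Put $r_k=\rho_j(k)$ when $i$ leads and $r_k=0$ otherwise, and let $A_k=\sum_{t<k}r_t$. Work on the event that $i$ is learned, so that $i$ eventually leads and $\epsilon\to0$.

By (11), the conditional mean increment of $\zeta_j$ is eventually at least

$$\eta r_k\,(M^{1-n}T_{ji}-n^2\epsilon)\ge2\alpha r_k$$

for a constant $\alpha>0$. Its conditional variance is eventually at most $n\eta^2r_k$. The martingale strong law gives $\zeta_j(k)\ge\alpha A_k-O(1)$, with a random constant.

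For any $l\ne i$, the conditional probability that $l$ appears while $\zeta_l<0$ is then eventually at most

$$n\,r_k\,e^{-\zeta_j(k)}=O(r_ke^{-\alpha A_k}).$$

These bounds are summable, because $r_k=A_{k+1}-A_k\le1$. By conditional Borel–Cantelli, $\zeta_l$ moves from a negative value only finitely often. Every $\zeta_l$ with $l\ne i$ is therefore bounded below. The zero sum bounds $\zeta_i$ above, contradicting $\pi_i\to1$. This proves (a). ∎

### C.3 A leading winner is learned with uniformly positive probability

Let $\star$ beat every other report. Its gain $\xi$ in a duel against any fixed opponent is bounded and has positive mean. We can thus choose $\lambda\in(0,1]$ and $\delta>0$ such that, for every opponent,

$$\mathbb Ee^{-\lambda\xi}\le1-2\delta,\qquad \mathbb Ee^{-2\lambda\xi}\le1-2\delta. \tag{12}$$

Put $\Phi=\sum_{j\ne\star}e^{\lambda(\zeta_j-\zeta_\star)}$. When $\star$ leads, a duel multiplies each term by $e^{-\lambda\xi}$ or $e^{-2\lambda\xi}$. The remaining steps have total probability at most $n^2\epsilon$, and they multiply each term by at most $e^{2\eta}$.

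Small $\Phi$ forces $\star$ to lead and $\epsilon$ to be small. Hence there is $\phi_0\in(0,1)$ such that

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le(1-\delta)\Phi_k\quad\text{whenever }\Phi_k\le\phi_0.$$

Start from $\Phi\le\phi_0/2$, and stop when $\Phi$ first exceeds $\phi_0$. By the maximal inequality for nonnegative supermartingales, stopping has probability at most $1/2$. The sum of $\Phi_k$ before stopping has finite expectation, so $\Phi_k\to0$ almost surely if stopping never occurs.

Lemma C.1 reaches $\Phi\le\phi_0/2$ with positive probability from every state. This proves (b). When $\star$ already leads, $G=0$, so the probability of learning $\star$ is bounded below uniformly over such states. Lévy's zero–one law now gives:

$$\text{almost surely, if }\star\text{ leads infinitely often, then }\star\text{ is learned.} \tag{13}$$

### C.4 Failure confines the logits

**Lemma C.2 (Logarithmic confinement).** There is a constant $A$ such that, almost surely, if $\star$ leads only finitely often then $\|\zeta(k)\|_\infty\le A\log k$ for all large $k$.

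*Proof.* Put $f=e^{-\lambda\zeta_\star}$. We first bound its expected increase in one step.

If $\zeta_\star\ge0$, the next value of $f$ is at most $e^\eta$. If $\zeta_\star<0$, then $\star$ does not lead and $\pi_\star\le e^{\zeta_\star}$, since the largest logit is nonnegative. In that case:

- groups without $\star$ leave $f$ unchanged;
- duels with challenger $\star$ lower $f$ in expectation, by (12);
- by (11), all other groups contribute at most $n^2e^{\zeta_\star}e^\eta f\le n^2e^\eta$.

Thus $\mathbb Ef_k=O(k)$. By Markov's inequality and Borel–Cantelli, almost surely $f_k\le k^3$ for large $k$. Equivalently, $\zeta_\star(k)\ge-(3/\lambda)\log k$.

By (11), a report with $\zeta_j(k)\le\mu(k)-2\log k$ appears with probability at most $nk^{-2}$. Almost surely, only finitely many such appearances occur. When $\star$ does not lead, $\mu\ge\zeta_\star$.

On the event in the lemma, a logit therefore eventually moves only from values above $-(3/\lambda+2)\log k$. All logits are then eventually at least $-(3/\lambda+3)\log k$. The zero sum gives the claim with $A=M(3/\lambda+3)$. ∎

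### C.5 Without cycles, the logits escape

**Lemma C.3 (Subexponential escape).** Suppose "beats" has no cycle. There is $C$ such that, for all large $R$ and every state in $[-R,R]^M$, the chain leaves this box within $CR^{4/3}$ steps with probability at least $\exp(-CR^{5/6})$.

*Proof.* Put $K=R^{3/4}$, $\beta=R^{-1/4}$, and $N=\lceil R^{4/3}\rceil$.

A **round** starts inside the box with a leader $i$ whose lead is at least $2K$. Let $B$ be the set of reports that beat $i$, and let $L$ contain the remaining reports other than $i$. Throughout the round, write $\mu=\max_{j\ne i}\zeta_j$. Let $\nu$ be the first time that the chain leaves the box or $\zeta_i-\mu\le K$.

Let $E$ be the event that $\nu\le N$ and that, at time $\nu$, either the chain is outside the box or some $b\in B$ is within $3K$ of the largest logit. We claim that

$$\Pr(E)\ge\exp(-O(R^{5/6})). \tag{14}$$

*Step 1: a tilted chain.* Define a second law $\Pr'$ for the groups and outcomes. Before $\nu$, every step is a duel, with challenger $j$ drawn from $\rho$. The outcome is set to $y(i,j)$ with probability $\beta$, and is otherwise drawn from its true law. From $\nu$ onward, use the original transitions.

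Under $\Pr'$, a challenger in $L$ has mean gain at most $-\beta\gamma$. A challenger $j\in B$ has mean gain at least $(1-\beta)\eta T_{ji}-\beta\eta$, which exceeds $\beta\gamma$ for large $R$.

*Step 2: three likely events.* Each event below has $\Pr'$-probability tending to one as $R\to\infty$, uniformly in the starting state.

(i) *We have $\nu\le N$.* Before $\nu$, the quantity $\sum_B\zeta_j-\sum_L\zeta_j$ has drift at least $\beta\gamma$. Up to $\nu$, its absolute value is at most $M(R+\eta)$. Optional stopping gives $\mathbb E'\nu=O(R/\beta)=O(R^{5/4})=o(N)$.

(ii) *No logit in $L$ rises by more than $K/(2M)$ between two times up to $\min(\nu,N)$.* These logits, stopped at $\nu$, are supermartingales. By Azuma's inequality and a union bound, failure has probability $O(N^2)\exp(-\Omega(R^{1/6}))$.

(iii) *Every challenger in the first $\min(\nu,N)$ steps has logit at least $\mu-K$ when drawn.* Since $\rho_j\le e^{\zeta_j-\mu}$, failure has probability at most $NMe^{-K}$.

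*Step 3: these events imply $E$.* Suppose all three hold and the chain is still in the box at time $\nu$.

If no member of $B$ has been a challenger, their logits are unchanged. By (ii), $\mu$ has risen by at most $K/(2M)$. By (ii) and the zero sum, $\zeta_i$ has fallen by at most $(M-1)K/(2M)$. The lead is then at least $3K/2$, contradicting the definition of $\nu$.

So let $b$ be the last challenger from $B$. By (iii), $\mu-\zeta_b\le K+\eta$ just after its duel. No logit in $B$ moves afterward, so by (ii), $\mu$ rises by at most a further $K/(2M)$. At time $\nu$, the largest logit is at most $\mu+K$. Thus $b$ trails by at most $2K+\eta+K/(2M)\le3K$.

It follows that $\Pr'(E)\ge1/2$ for large $R$.

*Step 4: the cost of the tilt.* Before $\nu$, conditioning one step on being a duel costs relative entropy $-\log\Pr(\text{duel})=O(e^{-K})$. Tilting its outcome costs at most the corresponding $\chi^2$ divergence, which is at most $\beta^2/\min_yp_y$.

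By the chain rule, the relative entropy of $\Pr'$ with respect to $\Pr$ over $N$ steps is $\mathrm{KL}=O(N\beta^2)=O(R^{5/6})$. Data processing gives

$${\Pr}'(E)\,\log\frac1{\Pr(E)}\le\mathrm{KL}+\log2,$$

which proves (14).

*Step 5: joining the rounds.* From any state in the box, use Lemma C.1 to give the current leader a lead of $2K$, and begin a round. If $E$ occurs without an exit, use Lemma C.1 to give $b$ a lead of $2K$, and begin another round. Each steering stage takes $O(K)$ steps and succeeds with probability at least $e^{-O(K)}$. An exit during steering already achieves the goal.

The leader of each round beats the leader of the previous round. Since there is no cycle, at most $M$ rounds can begin. If all stages succeed, the chain must therefore exit. Multiplying their conditional probabilities and adding their durations proves the lemma. ∎

*Proof of Theorem 4.1(c).* Take $A$ from Lemma C.2 and put $R=A\log(2k)$. By Lemma C.3 and the Markov property, the chain stays in $[-R,R]^M$ throughout steps $k,\dots,2k$ with probability at most

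$$\left(1-e^{-CR^{5/6}}\right)^{\lfloor k/\lceil CR^{4/3}\rceil\rfloor}\le\exp(-k^{1-o(1)})\longrightarrow0.$$

Hence the event that $\|\zeta(k)\|_\infty\le A\log k$ for all large $k$ has probability zero. By Lemma C.2, $\star$ almost surely leads infinitely often. By (13), it is learned. ∎

## D Multiclass outcomes and target preservation

*Proof of Corollary 4.2.* For (a), $s_{iy^*}>s_{jy^*}$ implies $T_{ij}\ge c(2p_{y^*}-1)>0$. The relation is thus a linear order, and Theorem 4.1(c) applies.

For (b), let $\tau\ge2c$. For every real $\ell\ne0$,

$$\frac{\ell}{1+c|\ell|/\tau}<e^\ell-1.$$

If $\ell>0$, the left side is at most $\ell$. If $\ell=-t<0$, it is at most $-t/(1+t/2)$, and the inequality $-t/(1+t/2)<e^{-t}-1$ is equivalent to $\tanh(t/2)<t/2$.

For a report $q\ne p$, take $\ell_y=\log(q_y/p_y)$ in (5). Then

$$T_{qp}<\frac{c^2}{\tau}\sum_yp_y(e^{\ell_y}-1)=0.$$

The truth beats every other report, so Theorem 4.1(b) applies.

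Conversely, fix a positive distribution $m$ on all outcomes but the first. Truths and reports of the form $(q,(1-q)m)$ reproduce the binary logarithmic iteration. Theorem 3.1(b) therefore gives failure when $\tau<2c$. ∎

*Proof of Proposition 4.3.* We decompose the reward into cuts, as in the mixture representation of Schervish (1989). Let $d_{0,l},d_{1,l},\theta_l$ belong to the pair $(q_l,q_{l+1})$.

The reward pattern $j\mapsto\mathbf 1\{j>l\}$ has probability $pd_{1,l}/Z$, and its complement has probability $(1-p)d_{0,l}/Z$. All other patterns that occur are constant and give zero advantage. Complementing a pattern negates every standardized advantage.

Fix the other $n-1$ reports, and let $A_l(j)$ be the advantage of reporting $q_j$ under the pattern $\mathbf 1\{j>l\}$. The expected advantage is

$$\frac1Z\sum_{l=1}^{M-1}\{U_p(q_{l+1})-U_p(q_l)\}\,A_l(j).$$

The function $A_l$ takes one nonpositive value for $j\le l$ and one nonnegative value for $j>l$. These are not both zero, since $n\ge2$.

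Moving from $q_j$ to $q_{j+1}$ therefore changes the expected advantage by a positive multiple of $U_p(q_{j+1})-U_p(q_j)$, which has the sign of $p-\theta_j$. Since $\theta_j$ strictly increases with $j$, the expected advantage and $U_p$ have the same maximizers on $\mathcal Q$.

Finally, regard the reward pattern as the outcome in Theorem 4.1. Condition (4) holds, and

$$T_{ij}=\frac{c^2}{c+\tau}\cdot\frac{U_p(q_i)-U_p(q_j)}{Z}.$$

This relation has no cycle, and a unique maximizer of $U_p$ beats all other reports. Theorem 4.1(c) applies. ∎
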